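\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\iu}{\mathrm i}
\newcommand{\id}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Nearly Optimal Couplings for All State Transfers]{One Coupling Is Nearly Optimal for All Pure State Transfers in Large Bipartite Systems with Fast Local Control}
\author{Claude}
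\date{Autonomous unpublished manuscript}

\begin{abstract}
Under fast local unitary control, the $n$ singular values of a pure bipartite state move on a sphere, at a speed bounded by the operator norm of the coupling Hamiltonian. Any one state transfer can be run at this speed limit by a coupling made for it. We ask how much time is lost if the coupling has to be chosen before the transfer is known. If the larger subsystem has sufficiently large dimension $N$, we construct one time-independent coupling which performs every transfer between known pure states within a factor $1+O(N^{-1/25})$ of the speed limit, without ancillas. The same holds for two fermions, and for two bosons with the factor $1+O(\log\log N/\log N)$. For distinguishable subsystems of dimensions $n$ and $N\geq2n-2$, the least control time of a coupling of norm one is exactly $\arccos(1/\sqrt n)$. If the Frobenius norm is normalized instead, the least control time has order $\sqrt{\log n}$ in all three cases.
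\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

In many quantum devices the operations on a single subsystem are fast, while the interaction between subsystems is weak and cannot be altered. The duration of a state transfer is then governed by the rate at which the interaction changes entanglement~\cite{Dur}.

Malvetti~\cite{Mal} showed that, for pure states of a closed bipartite system, this setting is equivalent to a reduced control system on the Schmidt sphere of singular values. He also bounded the control time from below by comparing distances on this sphere with the largest available speed. If there are $n$ singular values and the coupling has operator norm at most one, this argument gives
\begin{equation}\label{eq:limit}
T(\sigma,\tau)\geq\arccos\langle\sigma,\tau\rangle,
\qquad
T^\star\geq\theta_n:=\arccos(1/\sqrt n).
\end{equation}
Here $T(\sigma,\tau)$ is the time needed to pass from ordered singular values $\sigma$ to ordered singular values $\tau$, and the control time $T^\star$ is its supremum.

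For one pair $(\sigma,\tau)$ the first bound is attained by the coupling which rotates the plane of the two states. Several known optimal couplings are matched to a single task in this way. Krisnanda et al.~\cite{Kris} reach a maximally entangled state from a product state at the speed limit, and Bravyi~\cite{Bravyi} finds the coupling and the state with the largest entangling rate. For a fixed coupling, Malvetti and Van Damme~\cite{MVD} solve the case of two qubits, where the Schmidt sphere is a circle. They also treat a class of qutrit couplings whose induced vector fields have an octahedron as their convex hull, so that the speed depends on the direction of motion.

In this paper we ask for a coupling which is good for all transfers at once: \emph{how close can one fixed coupling come to equality in~\eqref{eq:limit}?} We are not aware of earlier work on this question. One might expect a substantial loss, since for two $N$-level systems the local controls span only about $2N^2$ of the $N^4$ Hamiltonian directions, and a state of full Schmidt rank leaves no spare levels in which to store a description of the task.

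We show that the loss vanishes in high dimension. Let $N$ be the dimension of the larger subsystem. For large $N$ there is a coupling of norm at most one with
\[
T(\sigma,\tau)\leq\big(1+O(N^{-1/25})\big)\arccos\langle\sigma,\tau\rangle
\quad\text{for all }\sigma,\tau .
\]
This covers subsystems of equal dimension, as well as fermions and, with a slower rate, bosons. On known pure states, a fixed interaction with local control is therefore asymptotically as fast as a freely adjustable Hamiltonian of the same norm. For distinguishable subsystems with $N\geq2n-2$ we attain the second bound in~\eqref{eq:limit} exactly, for every $n$. Finally, we show that the lower bound of~\cite[Prop.~3.10]{Mal} in terms of the Frobenius norm can be raised by a factor of order $\sqrt{\log n}$, and by no more. Our controls depend on the initial state, so these are not results on Hamiltonian simulation in the sense of~\cite{Bennett}.

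The constructions borrow several ideas. Selecting an operation by the state of a register goes back to programmable gate arrays~\cite{NC}. Spreading the amplitude of a vertex over its edges is standard for quantum walks~\cite{Childs}, and transport plans between Schmidt spectra were used in~\cite{CH} to study communication cost. Our edge labels in Section~\ref{sec:exact} are the harmonious labeling of caterpillars~\cite{GS}. For bosons we use the approximate reflection built from copies of a state, as in~\cite{HL}, and a variant of the Clifford algebra embeddings of~\cite{BRS}. The upper bound for the Frobenius norm uses the embezzling state of~\cite{vDH}.

\subsection{Outline}

Section~\ref{sec:systems} recalls the control systems and turns the question into a problem about complex vectors whose squared entries sum to zero. Section~\ref{sec:exact} determines the least control time for $N\geq2n-2$. Section~\ref{sec:round} contains the main result, Theorem~\ref{thm:round}, and Section~\ref{sec:frob} treats the Frobenius norm. The couplings behind Theorem~\ref{thm:round} are constructed case by case in Appendix~\ref{app}.

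\section{Control Systems}\label{sec:systems}

We first fix notation and state what we need from~\cite{Mal}. Then we give a criterion for a coupling to be fast in every direction. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector, and $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are the operator and Frobenius norms. Logarithms are natural and all implied constants are absolute.

\subsection{Bilinear and Reduced Control System}

We consider three state spaces $\mathcal H$. Each comes with a group of local unitaries and a complex linear isometry $E:\C^n\to\mathcal H$, and we always assume $n\geq2$.
\begin{itemize}
\item \emph{Distinguishable subsystems:} $\mathcal H=\C^n\otimes\C^N$ with $n\leq N$. The local unitaries are $V\otimes W$, and $Ee_i=\ket i\ket i$.
\item \emph{Bosons:} $\mathcal H=\Sym^2(\C^N)$ and $n=N$. The local unitaries are $V\otimes V$, and $Ee_i=\ket i\ket i$.
\item \emph{Fermions:} $\mathcal H=\bigwedge^2(\C^N)$ and $n=\lfloor N/2\rfloor$. The local unitaries are $V\otimes V$, and $Ee_i=(\ket{2i-1}\ket{2i}-\ket{2i}\ket{2i-1})/\sqrt2$.
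\end{itemize}
Every state has the form $UE\sigma$, with $U$ local and a unique $\sigma$ in the \emph{Weyl chamber}
\[
\mathcal W=\{\sigma\in S^{n-1}:\sigma_1\geq\dots\geq\sigma_n\geq0\}.
\]
We call $\sigma$ the singular values of the state. For a set of indices $I$, let $f_I$ be its normalized indicator vector, with $f_\emptyset=0$, and write $f_k=f_{\{1,\dots,k\}}$.

A \emph{coupling} is a Hermitian operator $H_0$ on $\mathcal H$.\footnote{For bosons and fermions its extension by zero to $\C^N\otimes\C^N$ commutes with the swap, as required in~\cite{Mal}, and has the same norms.} The bilinear control system is
\begin{equation}\label{eq:B}\tag{\sf B}
\dot\psi(t)=-\iu\big(H_0+H_{\mathrm{loc}}(t)\big)\psi(t),
\end{equation}
where the controls are locally integrable, are subject to no bound, and generate the full local unitary group. In particular, any local unitary can be applied in arbitrarily short time with arbitrarily small error. The reduced control system on $S^{n-1}$ is
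\begin{equation}\label{eq:R}\tag{\sf R}
\dot\sigma(t)=\Omega_{U(t)}\sigma(t),
\qquad
\Omega_U=\Im(E^*U^*H_0UE),
\end{equation}
where $U(t)$ is a measurable local unitary and the imaginary part is taken entrywise.\footnote{In~\cite{Mal} the matrix $\Omega_U$ is written $-H_U$.} The set $\mathfrak H$ of all $\Omega_U$ is compact and consists of real skew-symmetric matrices of operator norm at most $\|H_0\|_\infty$. It is invariant under conjugation by signed permutations, because these are implemented by local unitaries.

\begin{proposition}[{\cite[Rmk.~2.9, Thm.~2.10, Prop.~2.12]{Mal}}]\label{prop:equiv}
The singular values of a solution of~\eqref{eq:B} solve~\eqref{eq:R}. Conversely, let $T>0$ and let $\sigma$ solve the relaxed system $\dot\sigma\in\conv(\mathfrak H\sigma)$ on $[0,T]$. Then, for all local unitaries $U,U'$, the state $U'E\sigma(T)$ lies in the closure of the set reachable by~\eqref{eq:B} from $UE\sigma(0)$ at time $T$.
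\end{proposition}

\subsection{Transfer Times}

Since local unitaries take no time in the limit, the duration of a transfer depends only on the singular values at its endpoints.

\begin{definition}
For $\sigma,\tau\in\mathcal W$, the \emph{transfer time} $T(\sigma,\tau)$ is the infimum of all $T>0$ such that $E\tau$ lies in the closure of the set reachable by~\eqref{eq:B} from $E\sigma$ at time $T$. The \emph{control time} is $T^\star=\sup_{\sigma,\tau\in\mathcal W}T(\sigma,\tau)$.
\end{definition}

Requiring the targets to be reached exactly gives the same $T^\star$, by the accessibility argument in the proof of~\cite[Thm.~3.3]{Mal}. If $\|H_0\|_\infty\leq1$, solutions of~\eqref{eq:R} have speed at most one. Together with $\langle f_1,f_n\rangle=1/\sqrt n$, this proves~\eqref{eq:limit}.

\subsection{Isotropic Vectors}

It is convenient to combine a point of the sphere and a tangent direction into one complex vector. We call $z=x+\iu y\in\C^n$ \emph{isotropic} if $\sum_iz_i^2=0$, that is, if the real vectors $x$ and $y$ are orthogonal and of equal length.

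Let $\Omega$ be a real skew-symmetric matrix with $\|\Omega\|_\infty\leq1$. Then $0\leq\id-\iu\Omega\leq2\cdot\id$, and so
\begin{equation}\label{eq:seminorm}
\|z\|_\Omega^2:=z^*(\id-\iu\Omega)z=\|z\|^2-2\langle y,\Omega x\rangle
\end{equation}
defines a seminorm with $\|z\|_\Omega\leq\sqrt2\|z\|$. For a coupling with $\|H_0\|_\infty\leq1$ we define the \emph{defect}
\[
\Delta(z)=\min_{\Omega\in\mathfrak H}\|z\|_\Omega .
\]
The defect is $\sqrt2$-Lipschitz and invariant under permutations of the entries of $z$.

\begin{lemma}\label{lem:criterion}
Let $\|H_0\|_\infty\leq1$, and assume $\Delta(z)^2\leq\delta<1$ for all isotropic unit vectors $z$. Then for every $\sigma\in S^{n-1}$ the set $\conv(\mathfrak H\sigma)$ contains all $v\perp\sigma$ with $\|v\|\leq1-\delta$. Moreover,
\[
T(\sigma,\tau)\leq(1-\delta)^{-1}\arccos\langle\sigma,\tau\rangle
\quad\text{for all }\sigma,\tau\in\mathcal W.
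\]
\end{lemma}

\begin{proof}
For a unit vector $p\perp\sigma$, the vector $z=(\sigma+\iu p)/\sqrt2$ is an isotropic unit vector, and $\|z\|_\Omega^2=1-\langle p,\Omega\sigma\rangle$. Thus the compact convex set $\conv(\mathfrak H\sigma)\subset\sigma^\perp$ has support function at least $1-\delta$ on all unit vectors of $\sigma^\perp$. This gives the first claim. Every great circle traversed at speed $1-\delta$ therefore solves the relaxed system, and Proposition~\ref{prop:equiv} gives the second claim.
\end{proof}

\section{Fast Couplings}

We begin with the control time, for which an optimal coupling can be written in one line. We then pass to individual transfers, and finally change the normalization.

\subsection{Least Control Time}\label{sec:exact}

Consider distinguishable subsystems with $N\geq2n-2$. Choose orthonormal vectors $\ket{s,\pm}\in\C^N$ indexed by $s\in\Z/(n-1)\Z$. For $1\leq i<j\leq n$ put
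\[
\xi_{ij}^+=\ket i\otimes\ket{i+j,+},
\qquad
\xi_{ij}^-=\ket j\otimes\ket{i+j,-}.
\]
If one of $i,j$ is fixed, the other runs through at most $n-1$ consecutive integers. Hence all these vectors are orthonormal, and
\begin{equation}\label{eq:exact}
H_0=\iu\sum_{i<j}\big(\xi_{ij}^-(\xi_{ij}^+)^*-\xi_{ij}^+(\xi_{ij}^-)^*\big)
\end{equation}
has operator norm one. Its flow rotates each $\xi_{ij}^+$ towards $\xi_{ij}^-$ at unit speed.

\begin{theorem}\label{thm:exact}
For distinguishable subsystems of dimensions $n\geq2$ and $N\geq2n-2$,
\[
\min_{\|H_0\|_\infty\leq1}T^\star=\arccos(1/\sqrt n),
\]
and the minimum is attained by~\eqref{eq:exact}.
\end{theorem}

\begin{proof}
By~\eqref{eq:limit} it suffices to show $T(\sigma,\tau)\leq\theta_n$ for distinct $\sigma,\tau\in\mathcal W$. We split the transfer into $n-1$ simultaneous plane rotations.

Put $q_k=\sigma_k^2$ and $q_k'=\tau_k^2$. Renumber the indices, in the same way for both vectors, so that $q_i\geq q_i'$ for $i\leq r$ and $q_j<q_j'$ for $j>r$. Here $1\leq r<n$. Regard $q_i-q_i'$ as a supply at $i\leq r$, and $q_j'-q_j$ as a demand at $j>r$. The totals agree.

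We match them by the north-west corner rule. Starting at $(i,j)=(1,r+1)$, ship the smaller of the remaining supply at $i$ and the remaining demand at $j$, and call this amount $g_{ij}\geq0$. Then increase $i$ if its supply is exhausted and $i<r$, and otherwise increase $j$. Stop after treating $(r,n)$. This visits $n-1$ pairs, which we call edges. Their sums $i+j$ are consecutive, hence distinct modulo $n-1$. Each index $k$ lies on $d_k$ edges, where $1\leq d_k\leq n-1$, and the amounts on these edges add up to $|q_k-q_k'|$.

Let $m_k=\min(q_k,q_k')$ and $a_k=m_k/d_k$. For each edge define
\[
u_{ij}=\sqrt{a_i+g_{ij}}\;\xi_{ij}^++\sqrt{a_j}\;\xi_{ij}^-,
\qquad
u_{ij}'=\sqrt{a_i}\;\xi_{ij}^++\sqrt{a_j+g_{ij}}\;\xi_{ij}^- ,
\]
and let $\psi$ and $\psi'$ be the sums of the $u_{ij}$ and of the $u_{ij}'$ over all edges. Each vector $\ket{s,\pm}$ occurs only once in either sum. So the coefficient matrices of $\psi$ and $\psi'$ have orthogonal rows, of squared lengths $q_k$ and $q_k'$ respectively. Their singular values are therefore $\sigma$ and $\tau$.

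The vectors $u_{ij}$ and $u_{ij}'$ have equal length, and the flow of $H_0$ carries the first to the second in some time $\vartheta_{ij}\in[0,\pi/2]$. We claim that $\vartheta_{ij}\leq\theta_n$. If $g_{ij}=0$ we take $\vartheta_{ij}=0$, so assume $g:=g_{ij}>0$. Clearly $g\leq\min(q_i,q_j')$. If $i$ preceded $j$ in the original order, then $q_j'\leq q_i'=m_i$. Otherwise $q_i\leq q_j=m_j$. In both cases
\[
g\leq m_i+m_j\leq(n-1)a,\qquad\text{where }a=a_i+a_j.
\]
The function $t\mapsto\sqrt{t(t+g)}$ is concave on $[0,\infty)$ and vanishes at zero, so it is subadditive. Thus
\[
\cos\vartheta_{ij}
=\frac{\sqrt{a_i(a_i+g)}+\sqrt{a_j(a_j+g)}}{a+g}
\geq\sqrt{\frac a{a+g}}\geq\frac1{\sqrt n},
\]
which proves the claim.

Now prepare $\psi$ by a local unitary and let it evolve for time $\theta_n$. For each edge, flip the sign of $\ket{i+j,-}$ at the times $(\theta_n+\vartheta_{ij})/2$ and $\theta_n$. These flips are local and do not affect the other edges. They reverse the rotation during the time between them, so the net angle is $\vartheta_{ij}$. The final state is $\psi'$, and a local unitary takes it to $E\tau$.
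\end{proof}

\subsection{Speed Limit in All Directions}\label{sec:round}

Theorem~\ref{thm:exact} concerns only the longest transfer, and it needs spare levels in the second subsystem. At the cost of a vanishing relative error, both restrictions can be removed.

\begin{theorem}\label{thm:round}
There are absolute constants $C$ and $N_0$ with the following property. Let $N\geq N_0$, and set
\[
\delta=\begin{cases}
C\,N^{-1/25}&\text{for distinguishable subsystems (any $2\leq n\leq N$) and for fermions,}\\
C\,\dfrac{\log\log N}{\log N}&\text{for bosons.}
\end{cases}
\]
Then $\delta<1$, and there is a coupling with $\|H_0\|_\infty\leq1$ such that, for every $\sigma\in S^{n-1}$,
\[
\{v\perp\sigma:\|v\|\leq1-\delta\}
\subseteq\conv(\mathfrak H\sigma)
\subseteq\{v\perp\sigma:\|v\|\leq1\}.
\]
For this coupling and all $\sigma,\tau\in\mathcal W$,
\[
\arccos\langle\sigma,\tau\rangle\leq T(\sigma,\tau)\leq\frac{\arccos\langle\sigma,\tau\rangle}{1-\delta}.
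\]
\end{theorem}

\begin{proof}
Propositions~\ref{prop:dist}, \ref{prop:bos} and~\ref{prop:ferm} provide couplings with $\Delta(z)^2\leq\delta$ for all isotropic unit vectors $z$. Lemma~\ref{lem:criterion} gives the first inclusion and the upper bound on $T$. The other two statements hold for every coupling of norm at most one.
\end{proof}

For distinguishable subsystems the idea is as follows. Isotropy is a linear relation among the points $z_i^2$ of the plane. After rounding $z$ to few distinct values, Carath\'eodory's theorem splits it into isotropic pieces with at most three values each. Each piece calls for a rotation of $\R^3$, and the coupling contains a short list of such rotations on mutually orthogonal subspaces. A value which occurs often distributes its coordinates among its pieces. A value which occurs rarely takes part in all its pieces in superposition. Only the second step and the shortest groups of coordinates need extra levels, and there are few enough of them to be taken from the frequent values.

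\begin{corollary}\label{cor:universal}
Let $N\geq N_0$, and let $H_0$ and $\delta$ be as in Theorem~\ref{thm:round}. Suppose that a time-dependent Hamiltonian $H(t)$ on $\mathcal H$ with $\|H(t)\|_\infty\leq1$, assisted by arbitrary local controls, takes a state $\psi$ to a state $\phi$ in time $T$. Then the transfer time from $\psi$ to $\phi$ with the fixed coupling $H_0$ is at most $T/(1-\delta)$.
\end{corollary}

\begin{proof}
Passing to the interaction picture removes the local controls and changes neither $\|H(t)\|_\infty$ nor the singular values $\sigma,\tau$ of $\psi,\phi$. The state then moves at speed at most one, so $\arccos\Re\langle\psi,\phi\rangle\leq T$. Von Neumann's trace inequality gives $\Re\langle\psi,\phi\rangle\leq\langle\sigma,\tau\rangle$. Hence $\arccos\langle\sigma,\tau\rangle\leq T$, and Theorem~\ref{thm:round} applies.
\end{proof}

\begin{remark}
We do not claim that the rates in Theorem~\ref{thm:round} are optimal, and we do not know whether $\delta=0$ can occur for some $n\geq3$. Outside the range of Theorem~\ref{thm:exact}, our results determine the least control time only up to the factor $(1-\delta)^{-1}$.
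\end{remark}

\subsection{Frobenius Norm}\label{sec:frob}

Applied to an orthogonal product decomposition of $H_0$, \cite[Prop.~3.10]{Mal} gives $T^\star\geq\pi/(4\|H_0\|_2)$. Unlike~\eqref{eq:limit}, this bound cannot be approached in high dimension. The reason is that a fast coupling has to act strongly on about $\log n$ nearly orthogonal states.

\begin{theorem}\label{thm:frob}
For distinguishable subsystems, bosons and fermions, and every $n\geq2$,
\[
\tfrac15\sqrt{\log n}\;\leq\inf_{\|H_0\|_2=1}T^\star\;\leq\;7\sqrt{\log n}.
\]
\end{theorem}

\begin{proof}
For $n<4$ the lower bound follows from~\eqref{eq:limit}. Let $n\geq4$ and $r=\lfloor\log n/\log4\rfloor$. For $0\leq j\leq r$, let $\psi_j$ maximize $\|H_0\psi\|$ among the states with singular values $f_{4^j}$. Along any solution of~\eqref{eq:R},
\[
\Big|\frac d{dt}\langle f_{4^j},\sigma\rangle\Big|
\leq\|\Omega_Uf_{4^j}\|
\leq\|H_0UEf_{4^j}\|
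\leq\|H_0\psi_j\|.
\]
At least one of $j\pm1$ lies in $\{0,\dots,r\}$, and on the way from $f_{4^j}$ to $f_{4^{j\pm1}}$ the inner product drops from $1$ to $1/2$. Hence $\|H_0\psi_j\|\geq1/(2T^\star)$.

By von Neumann's trace inequality, $|\langle\psi_j,\psi_l\rangle|\leq2^{-|j-l|}$. So the matrix $\Psi$ with columns $\psi_j$ satisfies $\|\Psi^*\Psi\|_\infty\leq3$, and
\[
\frac{r+1}{4(T^\star)^2}\leq\|H_0\Psi\|_2^2\leq3\|H_0\|_2^2.
\]
The lower bound follows because $r+1\geq\log n/\log4$ and $12\log4<25$.

For the upper bound take
\[
g=\sum_{i=2}^n\frac{e_i}{\sqrt{i-1}},
\qquad
H_0=\iu E(ge_1^\top-e_1g^\top)E^*.
\]
Then $\|H_0\|_2^2\leq2(1+\log n)$ and $ge_1^\top-e_1g^\top\in\mathfrak H$. The $j$-th largest absolute entry of a unit vector is at most $j^{-1/2}$. Hence every unit vector $v\perp e_1$ is a convex combination of images of $g$ under signed permutations fixing $e_1$. It follows that $ve_1^\top-e_1v^\top\in\conv\mathfrak H$. In the relaxed system every point of $\mathcal W$ can thus be joined to $e_1$, in either direction, in time at most $\pi/2$. So $T^\star\leq\pi$, and rescaling $H_0$ gives the bound $\pi\sqrt{2(1+\log n)}\leq7\sqrt{\log n}$.
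\end{proof}

\appendix

\section{Construction of the Couplings}\label{app}

This appendix proves the bounds on the defect used in Theorem~\ref{thm:round}. The distinguishable and bosonic constructions share the same discretization, and the fermionic case reduces to the distinguishable one.

\subsection{Discretization}

Fix $\eps\in[1/N,1/4]$. We first round an isotropic vector without losing isotropy.

\begin{lemma}\label{lem:round}
There is a positive integer $A=O(\eps^{-1}\log N)$ such that every isotropic unit vector $z\in\C^n$ lies within $O(\sqrt\eps)$ of an isotropic vector $z'$ with at most $A$ distinct entries.
\end{lemma}

\begin{proof}
Using a grid in the variable $\log\zeta$, cover the annulus $\eps/N<|\zeta|^2\leq1$ by $O(\eps^{-1}\log N)$ discs of the form $|\zeta-c|\leq\sqrt\eps|c|$. Put the indices with $|z_i|^2\leq\eps/N$ into one class, and group the others according to a disc containing $z_i$. On each class replace $z_i$ by a square root $c'$ of the class average of $z_i^2$. For a disc, choose the root nearer to its center $c$. The resulting vector $z'$ is isotropic.

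The first class contributes at most $4\eps$ to $\|z-z'\|^2$. In a disc we have $|z_i^2-c^2|\leq3\sqrt\eps|c|^2$, and the same bound holds for the average $c'^2$. Since $|c'+c|\geq|c|$, we get $|c'-c|\leq3\sqrt\eps|c|$. Hence $|z_i-c'|\leq4\sqrt\eps|c|\leq8\sqrt\eps|z_i|$, and altogether $\|z-z'\|^2\leq68\eps$.
\end{proof}

Next we fix, independently of $z$, a small family of places for the repeated entries. Put
\[
K=\lceil3A^2/\eps\rceil,\qquad n'=\min\{n,\;K+(1-\eps)n\}.
\]
Define $h_0=0$ and $h_{j+1}=h_j+\max\{1,\lfloor h_j/K\rfloor\}$, and call the sets $\{h_j+1,\dots,h_{j+1}\}$ \emph{blocks}. The first $K$ blocks are singletons. Let $\mathcal B$ be the set of blocks contained in $[1,n']$. Since $h_{j+1}\geq(1+\frac1{2K})h_j$, we have
\begin{equation}\label{eq:D}
K=O(\eps^{-3}\log^2N),\qquad D:=|\mathcal B|=O(K\log N)=O(\eps^{-3}\log^3N).
\end{equation}
A \emph{grid interval} is a possibly empty union of consecutive blocks of $\mathcal B$. There are at most $(D+1)^2$ grid intervals.

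\begin{lemma}\label{lem:pack}
Let $n=\sum_tn_t$ be a sum of at most $A$ positive integers. Call $t$ \emph{rare} if $n_t\leq A/\eps$, and \emph{frequent} otherwise. Suppose that each frequent $n_t$ is written as a sum of positive reals $\ell_{t\nu}$, with at most $3A$ summands in total. Then there are pairwise disjoint grid intervals $I_t$, for rare $t$, and $I_{t\nu}$, for frequent $t$, such that:
\begin{enumerate}
\item $I_t$ consists of $n_t$ singleton blocks;
\item $|I_{t\nu}|\leq\ell_{t\nu}$ and $\sum_\nu|I_{t\nu}|\geq(1-5\eps)n_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The rare $n_t$ add up to at most $A^2/\eps\leq K$. Place their intervals first. Then treat the summands $\ell=\ell_{t\nu}$ in increasing order. For each, take the longest union $I$ of consecutive blocks which starts at the first unused index and has $|I|\leq(1-\eps)\ell$. The total length used is at most $n'$, so these are grid intervals.

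Once $I$ has been placed, at most $K+3A\ell$ indices are in use. The next block therefore has size at most $1+3A\ell/K\leq1+\eps\ell$. By maximality, $|I|\geq(1-2\eps)\ell-1$. For frequent $t$ this gives
\[
\sum_\nu|I_{t\nu}|\geq(1-2\eps)n_t-3A\geq(1-5\eps)n_t.\qedhere
\]
\end{proof}

\subsection{Distinguishable Subsystems}

For a unit vector $\omega\in\R^3$, let $[\omega]$ be the skew-symmetric matrix of $x\mapsto\omega\times x$. Fix a $\sqrt\eps$-net $\mathcal N\subset S^2$ with $O(1/\eps)$ points. If $w=x+\iu y\in\C^3$ is isotropic, then $x\times y=\frac12\|w\|^2u$ for a unit vector $u$. Choosing $\omega\in\mathcal N$ nearest to $u$, we obtain from~\eqref{eq:seminorm}
\begin{equation}\label{eq:three}
\|w\|_{[\omega]}^2=\|w\|^2(1-\langle\omega,u\rangle)\leq\tfrac\eps2\|w\|^2 .
\end{equation}

\begin{proposition}\label{prop:dist}
For all sufficiently large $N$ and all $2\leq n\leq N$, there is a coupling on $\C^n\otimes\C^N$ with $\|H_0\|_\infty\leq1$ and $\Delta(z)^2=O(N^{-1/25})$ for all isotropic unit vectors $z$.
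\end{proposition}

\begin{proof}
Take $\eps=N^{-1/25}$.

\emph{The coupling.} A \emph{label} is a tuple $\alpha=(\nu,I_1,I_2,I_3,\omega)$, where $1\leq\nu\leq A$, the $I_r$ are pairwise disjoint grid intervals, and $\omega\in\mathcal N$. By~\eqref{eq:D} the number of labels is
\[
P\leq A(D+1)^6|\mathcal N|=O(\eps^{-20}\log^{19}N).
\]
Thus $K+DP=O(N^{23/25}\log^{22}N)$, which is at most $\eps N$ for large $N$. Consequently
\[
\sum_{B\in\mathcal B}\max(|B|,P)\leq n'+DP\leq N.
\]
We may therefore give each block $B\in\mathcal B$ its own set of $\max(|B|,P)$ basis vectors of $\C^N$. Write them as $\ket{B,s}$, with $s$ taken modulo $\max(|B|,P)$. Number the labels $0,\dots,P-1$, and for $i\in B$ put
\[
\beta_{i\alpha}=\ket{B,i+\alpha},
\qquad
\xi_{i\alpha}=\ket i\otimes\beta_{i\alpha}.
\]
For fixed $i$ the $\beta_{i\alpha}$ are orthonormal, and for fixed $\alpha$ they are orthonormal as well. In particular all $\xi_{i\alpha}$ are orthonormal.

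Let $F_\alpha$ be the $n\times3$ matrix with columns $f_{I_1},f_{I_2},f_{I_3}$, and set
\[
X_\alpha=F_\alpha[\omega]F_\alpha^\top,
\qquad
H_0=\iu\sum_\alpha\sum_{i,j}(X_\alpha)_{ij}\,\xi_{i\alpha}\xi_{j\alpha}^* .
\]
Here $i,j$ run over the indices covered by $\mathcal B$. Since $H_0$ is an orthogonal direct sum of the Hermitian contractions $\iu X_\alpha$ and a zero block, $\|H_0\|_\infty\leq1$.

\emph{Splitting into pieces.} Let $z$ be an isotropic unit vector, and take $z'$ from Lemma~\ref{lem:round}. Let $c_t$ be the distinct entries of $z'$ and $n_t$ their multiplicities, so that $\sum_tn_tc_t^2=0$. By Carath\'eodory's theorem in the plane, the support of any nonzero nonnegative solution $(\ell_t)$ of $\sum_t\ell_tc_t^2=0$ contains the support of such a solution with at most three nonzero entries. Subtracting the largest admissible multiple of the latter reduces the support. Starting from $(n_t)$, after at most $A$ steps we obtain
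\[
n_t=\sum_\nu\ell_{t\nu},\qquad
\ell_{t\nu}\geq0,\qquad
\sum_t\ell_{t\nu}c_t^2=0,
\]
where for each $\nu$ at most three $\ell_{t\nu}$ are positive. From now on we only consider pairs $(t,\nu)$ with $\ell_{t\nu}>0$.

Apply Lemma~\ref{lem:pack}. For rare $t$ put $I_{t\nu}=I_t$ and $\ell_{t\nu}'=\ell_{t\nu}$. For frequent $t$ put $\ell_{t\nu}'=|I_{t\nu}|$. Let $z''$ equal $c_t$ on every $I_{t\nu}$ and zero elsewhere. Up to a permutation, $z''$ arises from $z'$ by setting at most a fraction $5\eps$ of each class to zero. Hence
\begin{equation}\label{eq:close}
\Delta(z)\leq\Delta(z'')+O(\sqrt\eps).
\end{equation}

For each $\nu$ define two vectors in $\C^3$, padded with zeros if necessary:
\[
w_\nu=\big(c_t\sqrt{\ell_{t\nu}}\big)_t,
\qquad
w_\nu'=\big(c_t\sqrt{\ell_{t\nu}'}\big)_t .
\]
Each $w_\nu$ is isotropic, and
\begin{equation}\label{eq:pieces}
\sum_\nu\|w_\nu\|^2=\|z'\|^2,
\qquad
\sum_\nu\|w_\nu-w_\nu'\|^2\leq\sum_{t,\nu}|c_t|^2(\ell_{t\nu}-\ell_{t\nu}')\leq5\eps\|z'\|^2.
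\end{equation}
Choose $\omega_\nu\in\mathcal N$ for $w_\nu$ as in~\eqref{eq:three}. Let $\alpha(\nu)$ be the label formed by $\nu$, the intervals $I_{t\nu}$ padded with empty ones, and $\omega_\nu$. These labels are distinct.

\emph{The local unitary.} Define
\[
b_i=\begin{cases}
\sum_\nu\sqrt{\ell_{t\nu}/n_t}\;\beta_{i\alpha(\nu)}&\text{if $i\in I_t$ with $t$ rare},\\
\beta_{i\alpha(\nu)}&\text{if $i\in I_{t\nu}$ with $t$ frequent}.
\end{cases}
\]
These are unit vectors, and those belonging to different blocks are orthogonal. Blocks in the first case are singletons, and each block in the second case uses a single label. So the $b_i$ are orthonormal, and there is a unitary $W$ with $W\ket i=b_i$ for all these $i$. For $U=\id\otimes W$ we get
\[
UEz''=\sum_\nu\sum_i(F_{\alpha(\nu)}w_\nu')_i\,\xi_{i\alpha(\nu)}.
\]
The same identity holds with $z''$ and $w_\nu'$ replaced by their real parts, or by their imaginary parts. Moreover $F_{\alpha(\nu)}^\top F_{\alpha(\nu)}w_\nu'=w_\nu'$, because the entries belonging to empty intervals vanish.

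For real $x,y$ we have $\langle y,\Omega_Ux\rangle=\Re\langle UEy,-\iu H_0UEx\rangle$. Therefore, using~\eqref{eq:seminorm}, \eqref{eq:three} and~\eqref{eq:pieces},
\[
\|z''\|_{\Omega_U}^2
=\sum_\nu\|w_\nu'\|_{[\omega_\nu]}^2
\leq\sum_\nu\Big(2\|w_\nu\|_{[\omega_\nu]}^2+4\|w_\nu-w_\nu'\|^2\Big)
\leq21\eps\|z'\|^2.
\]
Together with~\eqref{eq:close}, this gives $\Delta(z)^2=O(\eps)$.
\end{proof}

\subsection{Bosons}

For bosons a singular value multiplies a vector $v\otimes v$, which is quadratic in $v$. The superpositions $b_i$ used above are then not available. Instead we attach one common program to all blocks. A large block stores this program in a symmetric matrix whose singular values are nearly equal, and the next lemma does so linearly and in little space.

\begin{lemma}\label{lem:clifford}
For positive integers $M$ and $k$ there are $s\leq2^k(2kM)^4$ and a linear map $\Gamma$ from $\R^M$ to the real symmetric $s\times s$ matrices such that, for every unit vector $\xi$, the eigenvalues $\lambda_j$ of $\Gamma(\xi)$ satisfy
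\[
\frac1s\sum_j\lambda_j^2=1,
\qquad
\frac1s\sum_j(|\lambda_j|-1)^2\leq\frac2k .
\]
\end{lemma}

\begin{proof}
Take a field of characteristic two with between $kM$ and $2kM$ elements. Evaluate a uniformly random polynomial of degree at most three at $kM$ distinct points, and apply a nontrivial additive character. This gives $kM$ uniform, four-wise independent signs on a uniform sample space of size at most $(2kM)^4$. Arrange them as vectors $\eta_1,\dots,\eta_k\in\{\pm1\}^M$.

With the real Pauli matrices $X$ and $Z$, the matrices $\gamma_j=Z^{\otimes(j-1)}\otimes X\otimes\id^{\otimes(k-j)}$ are anticommuting real symmetric involutions. Let $\Gamma(\xi)$ be the direct sum, over the sample space, of
\[
k^{-1/2}\sum_{j=1}^k\langle\eta_j,\xi\rangle\gamma_j .
\]
The square of this summand is $Y\id$, where $Y=k^{-1}\sum_j\langle\eta_j,\xi\rangle^2$. The variables $\langle\eta_j,\xi\rangle^2$ are uncorrelated, with mean one and second moment at most three. So $Y$ has mean one and variance at most $2/k$. The claim follows from $|\sqrt Y-1|\leq|Y-1|$.
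\end{proof}

\begin{proposition}\label{prop:bos}
For all sufficiently large $N$ there is a coupling on $\Sym^2(\C^N)$ with $\|H_0\|_\infty\leq1$ and $\Delta(z)^2=O(\log\log N/\log N)$ for all isotropic unit vectors $z$.
\end{proposition}

\begin{proof}
Take $\eps=C_1\log\log N/\log N$, where the constant $C_1\geq1$ is fixed below, and let $k=\lceil1/\eps\rceil$.

\emph{The program.} Put $\mathcal Q=(\C^D\otimes\C^D)^{\otimes k}$, and for a unit vector $w\in\C^D$ let $\varphi_w=(w\otimes\overline w)^{\otimes k}\in\mathcal Q$. As a matrix, $w\otimes\overline w$ is Hermitian. Tensor products of an orthonormal basis of Hermitian matrices therefore form an orthonormal basis of $\mathcal Q\otimes\mathcal Q$ in which every $\varphi_w\otimes\varphi_w$ is real. We use this basis to identify $\mathcal Q\otimes\mathcal Q$ with $\C^M$, where $M=D^{4k}$.

On $\C^D\otimes\mathcal Q\otimes\mathcal Q$, let $\Pi$ be the projection which symmetrizes the first factor together with the $k$ factors of the first $\mathcal Q$ that carry $w$. Put $G=2\Pi-\id$. A fraction $1/(k+1)$ of the permutations fixes the first factor, so for a unit vector $v$ and $\zeta=v\otimes\varphi_w\otimes\varphi_w$ we have
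\begin{equation}\label{eq:test}
\langle\zeta,G\zeta\rangle=2\,\frac{1+k|\langle w,v\rangle|^2}{k+1}-1.
\end{equation}

\emph{The coupling.} Take $\Gamma$ and $s$ from Lemma~\ref{lem:clifford}, and extend $\Gamma$ complex linearly. For each $B\in\mathcal B$ we define a space $\mathcal V_B$ and a linear contraction $R_B:\mathcal Q\otimes\mathcal Q\to\Sym^2(\mathcal V_B)$ with the following property. For every unit vector $w$, the vector $R_B(\varphi_w\otimes\varphi_w)$ has norm one, and there are orthonormal $v_i\in\mathcal V_B$, $i\in B$, with
\begin{equation}\label{eq:flat}
\Big\|R_B(\varphi_w\otimes\varphi_w)-|B|^{-1/2}\sum_{i\in B}v_i\otimes v_i\Big\|=O(\sqrt\eps).
\end{equation}

If $|B|<s/\eps$, take $\mathcal V_B=\C^B\otimes\mathcal Q$. Let $R_B$ be the isometry
\[
\xi\otimes\xi'\mapsto|B|^{-1/2}\sum_{i\in B}(e_i\otimes\xi)\otimes(e_i\otimes\xi')
\]
followed by the orthogonal projection onto $\Sym^2(\mathcal V_B)$. With $v_i=e_i\otimes\varphi_w$, the left side of~\eqref{eq:flat} vanishes.

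If $|B|\geq s/\eps$, take $\mathcal V_B=\C^B$ and $m=\lfloor|B|/s\rfloor$. Viewing $\Sym^2(\mathcal V_B)$ as the symmetric matrices, put
\[
R_B(\xi)=(ms)^{-1/2}\big(\Gamma(\xi)^{\oplus m}\oplus0\big).
\]
This is the complexification of a real isometry, hence an isometry. Let the $v_i$ be real orthonormal eigenvectors of $R_B(\varphi_w\otimes\varphi_w)$, multiplied by $\iu$ where the eigenvalue is negative. Then~\eqref{eq:flat} follows from Lemma~\ref{lem:clifford} and $ms\geq(1-\eps)|B|$.

The dimensions of the $\mathcal V_B$ add up to at most $n'+D^{2k+1}s/\eps$. By~\eqref{eq:D} we have $D=O(\log^6N)$, so
\[
\log(D^{2k+1}s/\eps)\leq C_2\,\eps^{-1}\log\log N
\]
for large $N$, with a constant $C_2\geq1$ independent of $C_1$. Choose $C_1=2C_2$. The total dimension is then at most $(1-\eps)N+K+\sqrt N$, which is at most $N$ for large $N$. We may thus regard the $\mathcal V_B$ as mutually orthogonal subspaces of $\C^N$. Index the basis of $\C^D$ by $\mathcal B$, and define
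\[
R(e_B\otimes\xi)=R_B\xi,
\qquad
H_0=RGR^* .
\]
The $R_B$ have orthogonal ranges, so $R$ is a contraction and $\|H_0\|_\infty\leq1$.

\emph{The local unitary.} Let $z$ be an isotropic unit vector. Apply Lemma~\ref{lem:round}, then Lemma~\ref{lem:pack} without splitting the multiplicities, and normalize. This yields a unit vector $z''=\sum_{B\in\mathcal B}w_Bf_B$ within $O(\sqrt\eps)$ of a permutation of $z$. In particular $\|w\|=1$ and
\[
|\langle w,\overline w\rangle|=\Big|\sum_i(z_i'')^2\Big|=O(\sqrt\eps).
\]
Put $\zeta_+=w\otimes\varphi_w\otimes\varphi_w$ and $\zeta_-=\overline w\otimes\varphi_w\otimes\varphi_w$. The contraction $R$ preserves the norm of these two vectors, so $R^*R\zeta_\pm=\zeta_\pm$. By~\eqref{eq:test},
\begin{equation}\label{eq:eigen}
\langle R\zeta_\pm,(\id\mp H_0)R\zeta_\pm\rangle=1\mp\langle\zeta_\pm,G\zeta_\pm\rangle=O(\eps).
\end{equation}

Choose a unitary $V$ with $V\ket i=v_i$ for the vectors in~\eqref{eq:flat}, and let $U=V\otimes V$. Then $\psi_+=UEz''$ and $\psi_-=UE\overline{z''}$ lie within $O(\sqrt\eps)$ of $R\zeta_+$ and $R\zeta_-$ respectively. Since $0\leq\id\mp H_0\leq2\cdot\id$, the bound $O(\eps)$ in~\eqref{eq:eigen} also holds with $\psi_\pm$ in place of $R\zeta_\pm$.

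Finally, $\iu\Omega_U=\frac12(L-\overline L)$ for the Hermitian matrix $L=E^*U^*H_0UE$. Hence
\[
\|z''\|_{\Omega_U}^2
=\tfrac12\langle\psi_+,(\id-H_0)\psi_+\rangle+\tfrac12\langle\psi_-,(\id+H_0)\psi_-\rangle
=O(\eps).
\]
The Lipschitz property and permutation invariance of $\Delta$ give $\Delta(z)^2=O(\eps)$.
\end{proof}

\subsection{Fermions}

Two fermions in orthogonal sets of modes behave like distinguishable particles, and no singular values are lost by this restriction.

\begin{proposition}\label{prop:ferm}
For all sufficiently large $N$ there is a coupling on $\bigwedge^2(\C^N)$ with $\|H_0\|_\infty\leq1$ and $\Delta(z)^2=O(N^{-1/25})$ for all isotropic unit vectors $z$.
\end{proposition}

\begin{proof}
Write $\C^N=\C^n\oplus\C^{N-n}$ with $n=\lfloor N/2\rfloor$. The map
\[
R:\C^n\otimes\C^{N-n}\to\textstyle\bigwedge^2(\C^N),
\qquad
R(a\otimes b)=(a\otimes b-b\otimes a)/\sqrt2,
\]
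is an isometry. Let $H_0'$ be the coupling of Proposition~\ref{prop:dist} on its domain, and put $H_0=RH_0'R^*$.

Given a local unitary $V'\otimes W'$ on the domain of $R$, choose a unitary $V$ on $\C^N$ with $V\ket{2i-1}=V'\ket i$ and $V\ket{2i}=W'\ket i$ for $i\leq n$. Then $(V\otimes V)Ee_i=R(V'\ket i\otimes W'\ket i)$. So every induced vector field of $H_0'$ is one of $H_0$, and the defect does not increase. Since $N-n\geq N/2$, the claim follows.
\end{proof}

\end{document}
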